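# When Do Transductive Support Vector Machines Leave Their Initial Value?

Claude

*Autonomous unpublished manuscript*

## Abstract

The transductive support vector machine (TSVM) is commonly computed by a difference convex algorithm started from the supervised SVM. This article asks whether that algorithm moves away from SVM at all. We consider linear learning in any fixed dimension, with a fixed labeled sample and $n$ unlabeled points of weight $C_2$, where $C_2\to0$ and $nC_2\to\infty$. First, there is a sharp threshold at $C_2\log n=3\kappa$, with $\kappa$ an explicit measure of the slope of the input density at the SVM boundary. Below the threshold the algorithm escapes. Above it, the algorithm travels a distance $n^{-1/3}\exp\{(\kappa+o_p(1))/C_2\}\to0$ and so returns SVM in the limit. Second, when $C_2\log n\to0$ the iterates follow a gradient flow of the density on the boundary, and this condition is necessary and sufficient for reaching the floor of a smooth valley of positive density. Thus more unlabeled data, at the same weight, can remove the entire gain of TSVM.

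## 1 Introduction

In semi-supervised learning, abundant unlabeled data are expected to guide a classifier toward a region of low density. TSVM (Vapnik, 1998; Joachims, 1999) does so by penalizing unlabeled points inside the margin. Its cost is nonconvex, and its uneven performance has been attributed to the way it is minimized (Chapelle and Zien, 2005). Wang, Shen and Pan (2007) and Collobert, Sinz, Weston and Bottou (2006) minimized it by a difference convex algorithm (DCA; An and Tao, 1997) started from SVM. The former found that tuned DCA does no worse than SVM in experiments, but their theory concerns the global minimizer.

Related theory takes several forms. Ben-David, Lu, Pál and Sotáková (2009) and Pavlidis, Hofmeyr and Tasoulis (2016) studied hyperplanes minimizing the integrated density. Kumar, Ma and Liang (2020) and Oymak and Gulcu (2020) showed that self-training may stall without regularization or margin. Frei, Zou, Chen and Gu (2022) proved convergence of gradient self-training in mixture models, with a new batch at each step. DCA reuses one sample, so that sample's irregularities are permanent obstacles.

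Here we determine when these obstacles stop DCA. The deciding quantity is $C_2\log n$. The tuning in the illustrative example of Wang, Shen and Pan (2007) has $C_2$ of order $1/\log n$, when their $J_0$ is treated as a constant. It therefore lies on the critical scale.

The order of the threshold has a precedent. The margin $h\asymp(nC_2)^{-1/3}$ acts as a bandwidth, and $nh^3/\log(1/h)\to\infty$ is the condition of Silverman (1978) for uniform estimation of a density derivative. Uniform estimates also underlie the analysis of gradient lines by Arias-Castro, Mason and Pelletier (2016). In dimension $p$, such estimates give only the sufficient condition $C_2\log n<3\kappa/p$, and their failure does not imply that the trajectory is trapped. We follow the trajectory itself and obtain the exact constant in every dimension. Pinning is also known for graph thresholding schemes (van Gennip, Guillen, Osting and Bertozzi, 2014), with sufficient conditions for motion in Laux and Lelmi (2022). Le Doussal and Wiese (2009) related one-dimensional pinning to extreme values. Our use of unexplored regions is borrowed from random walks in random environments (Sznitman and Zerner, 1999).

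Sections 2 and 3 describe TSVM and DCA. Section 4 gives the theory and an example, and Section 5 concludes. All proofs are in the appendices.

## 2 TSVM

Let $(x_i,Y_i)_{i=1}^{n_l}$ be labeled data in $\mathbb R^p\times\{-1,1\}$, and let $X_1,\dots,X_n$ be independent unlabeled inputs with law $P$ and density $q$. For $f(x)=w^Tx+b$, the TSVM cost is

$$s(f)=C_1\sum_{i=1}^{n_l}(1-Y_if(x_i))_++C_2\sum_{j=1}^nU(f(X_j))+\tfrac12|w|^2,\qquad U(t)=(1-|t|)_+. \tag{1}$$

To describe boundaries, write $x=(z,u)\in\mathbb R\times\mathbb R^{p-1}$ and $\xi=(1,u)\in\mathbb R^p$. For $v=(v_1,v_-)\in\mathbb R\times\mathbb R^{p-1}$, put

$$d_v(x)=z-v^T\xi,\qquad \omega(v)=1+|v_-|^2.$$

A positive multiple of $d_v$ is said to have *boundary* $v$. When $p=1$, the variable $u$ and integration over it are absent.

## 3 Difference convex programming

DCA uses $U(t)=(|t|-1)_+-(|t|-1)$ and linearizes the second term.

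**Algorithm 1** (Wang, Shen and Pan, 2007).

*Step 1. (Initialization)* Let $f^{(0)}$ be the SVM fitted to the labeled data.

*Step 2. (Iteration)* Let $f^{(k+1)}$ minimize (1) with $U(f(x))$ replaced by

$$\ell(x)=(|f(x)|-1)_+-\operatorname{Sign}(f^{(k)}(x))f(x)+1. \tag{2}$$

We set $\operatorname{Sign}(0)=1$ and take the midpoint if the intercept is not unique. We study the whole sequence of iterates, so upper bounds on their movement hold for any stopping rule.

The cost in Step 2 is convex, dominates $s$, and equals $s$ at $f^{(k)}$. Hence

$$s(f)\le s(f^{(k)})\quad\text{on the segment from }f^{(k)}\text{ to }f^{(k+1)}. \tag{3}$$

Let $v^{(k)}$ be the boundary of $f^{(k)}$ and define

$$D=\sup_k|v^{(k)}-v^{(0)}|.$$

Distances are taken to be infinite for an iterate that has no boundary in the above sense.

## 4 Statistical learning theory

### 4.1 Main results

**Assumption A.** (Smoothness) The density $q$ vanishes unless $u$ lies in a compact set $S$. For an open set $\mathcal V\subset\mathbb R^p$, the functions $\partial_z^jq(v^T\xi,u)$, $j=0,1,2$, are continuous on $\mathcal V\times S$, and $R(v)=\int q(v^T\xi,u)\,du>0$ on $\mathcal V$.

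**Assumption B.** (Sampling and tuning) The labeled data and $C_1>0$ are fixed, and SVM has boundary $v_0\in\mathcal V$. As $n\to\infty$, $C_2$ is bounded and $\varepsilon=(nC_2)^{-1/3}\to0$.

The integral of $q$ over the hyperplane $\{d_v=0\}$ is $A(v)=\omega(v)^{1/2}R(v)$. Define $\nu_v(u)=q(v^T\xi,u)/R(v)$ and

$$\Sigma=\int\xi\xi^T\nu_v\,du,\qquad F=-\nabla\log A,\qquad a=\Sigma^{-1}F,\qquad \mu=(\omega/R)^{1/3},\qquad \kappa=\frac{\omega}{4}F^T\Sigma^{-1}F .$$

Thus $4\kappa$ is the squared slope of $\log A$ when motion of a hyperplane is measured by its root mean square normal displacement. For $p=1$, $\kappa=(q'/q)^2/4$.

**Theorem 1** *(Distance traveled). Under Assumptions A and B, let $C_2\to0$, $\kappa_0=\kappa(v_0)>0$ and $0<r_n\to0$.*

*(i) If $\limsup C_2\log(r_n/\varepsilon)<\kappa_0$, then $P(D\ge r_n)\to1$.*

*(ii) If $\liminf C_2\log(r_n/\varepsilon)>\kappa_0$, then $P(D\ge r_n)=O(n^{-M}+e^{-M/C_2})$ for every $M$.*

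*The same holds for any nonrandom initial boundaries $v^{(0)}\to v_0\in\mathcal V$ with $\kappa(v_0)>0$.*

Since $C_2\log(1/\varepsilon)=\frac13C_2\log n+o(1)$, the threshold follows at once.

**Corollary 1** *(Threshold). Under the assumptions of Theorem 1, if $\limsup C_2\log n<3\kappa_0$, then $1/D=O_p(1)$. If $\liminf C_2\log n>3\kappa_0$, then*

$$D=n^{-1/3}\exp\{(\kappa_0+o_p(1))/C_2\}=o_p(1).$$

As this holds along every sequence of weights, it also describes small fixed weights: for each $\delta>0$,

$$\lim_{C_2\downarrow0}\ \limsup_{n\to\infty}P\big(|C_2\log(n^{1/3}D)-\kappa_0|>\delta\big)=0 .$$

We next describe where the algorithm goes when it escapes.

**Assumption C.** (Valley) A bounded open set $O$ contains $v_0$ and a point $v^*\ne v_0$, with $\bar O\setminus\{v^*\}\subset\mathcal V$. The function $A$ extends continuously to $\bar O$, where $v^*$ is its unique minimizer. Moreover $A(v_0)<\min_{\partial O}A$, and $\kappa>0$ on $O\setminus\{v^*\}$.

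We say that DCA *finds* $v^*$ if $\limsup_k|v^{(k)}-v^*|\to0$ in probability.

**Theorem 2** *(Flow). Suppose Assumptions A and B hold.*

*(i) Let $C_2\log n\to0$, and suppose the solution of*

$$\dot v=-\tfrac12\mu(v)^2\,\Sigma(v)^{-1}\nabla\log A(v),\qquad v(0)=v_0,$$

*exists in $\mathcal V$ on $[0,T]$. Then $\sup_{t\le T}|v^{(\lfloor t/\varepsilon^2\rfloor)}-v(t)|=o_p(1)$.*

*(ii) Under Assumption C, if $p\limsup C_2\log n<3\kappa(v)$ for every $v\in O\setminus\{v^*\}$, then DCA finds $v^*$.*

**Theorem 3** *(Freezing). Suppose Assumptions A and B hold.*

*(i) Let $C_2\log n\to c\in(0,\infty)$, and let $\mathcal K\subset\{v\in\mathcal V:0<3\kappa(v)<c\}$ be compact. For some $\gamma>0$, with probability tending to one, $D\le n^{-\gamma}$ simultaneously for all initial boundaries in $\mathcal K$.*

*(ii) If $p=1$ and $C_2$ has a positive limit, then $D=O_p(n^{-1/3})$.*

Part (i) allows initial values chosen after seeing the data, including the iterates themselves. This yields a necessary and sufficient condition.

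**Corollary 2** *(Consistency). Under Assumptions A–C, let $v^*\in\mathcal V$ and $C_2\to0$. Then DCA finds $v^*$ if and only if $C_2\log n\to0$.*

**Remark:** These results cannot be obtained from a theory of the global minimizer. The constant function $f=1$ costs at most $2C_1n_l$, whereas boundaries in a compact subset of $\mathcal V$ cost at least a multiple of $\varepsilon^{-2}$; see (14). The useful solutions here are local ones.

### 4.2 Illustrative example

Consider the example of Wang, Shen and Pan (2007). The input $z$ has density $\frac12(\theta+1)|z|^\theta$ on $[-1,1]$, and $u$ is independent and uniform on $[-1,1]$. The label is $\operatorname{Sign}(z)$, flipped with probability $\tau<\frac12$. The Bayes boundary is $v^*=0$. Suppose Assumption B holds and $C_2\log n\to c\in[0,\infty]$.

**Case I: input $z$ only, $\theta>0$.** Take $\mathcal V=\{0<|v|<1\}$. Then $\kappa(v)=\theta^2/(4v^2)$, and boundary $v$ has excess error $\frac12(1-2\tau)|v|^{\theta+1}$. Apply Theorem 2(ii) with $O=(-\rho,\rho)$ and $\rho$ slightly above $|v_0|$, and apply Corollary 1 and Theorem 3(ii) along subsequences. The limiting excess error of DCA is

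$$0\quad\text{if }c<\frac{3\theta^2}{4v_0^2},\qquad\qquad \tfrac12(1-2\tau)|v_0|^{\theta+1}\quad\text{if }c>\frac{3\theta^2}{4v_0^2}.$$

So TSVM attains the Bayes error on one side of the threshold and exactly the SVM error on the other. Every fixed $C_2>0$ falls in the second case.

**Case II: input $(z,u)$, $\theta\ge2$.** Take $\mathcal V=\{0<\|v\|_1<1\}$. Since $R$ is homogeneous of degree $\theta$, we have $v^T\nabla\log A\ge\theta$. The Cauchy–Schwarz inequality then gives $\kappa(v)\ge\theta^2/(4\|v\|_1^2)$. Suppose $\|v_0\|_1<\rho<1$ and $A(v_0)<\min_{\|v\|_1=\rho}A(v)$. Then DCA attains the Bayes error if $c<3\theta^2/(8\rho^2)$. It has the SVM error in the limit if $C_2\to0$ and $c>3\kappa(v_0)$.

## 5 Summary

Whether DCA makes use of a large unlabeled sample is decided by $C_2\log n$. Above an explicit threshold it returns its initial value in the limit, and then it matches SVM simply because it has not moved. Among vanishing weights with $nC_2\to\infty$, a smooth valley of positive density is found exactly when $C_2=o(1/\log n)$.

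The analysis covers linear learning with a fixed labeled sample and no balancing constraint. For $p\ge2$, two points remain open. We do not treat fixed weights that are not small. Also, when DCA escapes and $C_2\log n\to c>0$, we show that it keeps descending where $3\kappa>pc$ and is frozen where $0<3\kappa<c$, but we do not locate its final position between these levels.

## Appendix A: Proof of Theorem 1

The proof uses Lemmas 1–3, which are stated and proved independently at the end of this appendix.

Let $P_n=n^{-1}\sum_j\delta_{X_j}$ and $\chi(t)=\operatorname{Sign}(t)I(|t|\le1)$. Define

$$W(g)=\frac{(P_n-P)g}{\varepsilon^2},\quad \|g\|^2=\frac{Pg^2}{\varepsilon},\quad h_v=\varepsilon\mu(v),\quad g_v=\frac{\xi\,\chi(d_v/h_v)}{\mu(v)^2R(v)},\quad G(v)=W(g_v).$$

Since $\mu^3R=\omega$, uniformly on compact sets of $(v,\lambda)$,

$$\|\lambda^Tg_v\|^2=2\lambda^T\Sigma(v)\lambda/\omega(v)+o(1). \tag{4}$$

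Call a class of functions on $\mathbb R\times S$ *simple* if it is uniformly bounded and each member is piecewise affine on a partition generated by a bounded number of half-spaces. The bounds must not depend on $n$. Such classes have bounded VC-subgraph index. We also use

$$\operatorname{Leb}\{u\in S:|\lambda^T\xi|\le\eta\}\le K\eta/|\lambda|, \tag{5}$$

which holds because $S$ is bounded and $\xi_1=1$. Throughout, $K$ is a generic constant.

Fix $M$, and call an event *negligible* if its probability is $O(n^{-M}+e^{-M/C_2})$. Constants may depend on $M$.

**Step 1. (Reduction)** Unless an argument is shown, $\omega,R,\nu,\Sigma,F,a$ and $h=h_{v_0}$ are evaluated at $v_0$. Put $\alpha=a^TF$, so that $\kappa_0=\omega\alpha/4$. Rescale by

$$y=(v-v^{(0)})/h,\qquad \zeta=d_{v^{(0)}}(x)/h,\qquad N=r_n/h,$$

and write $g_y,G(y)$ for $g_v,G(v)$. In (ii) we may decrease $r_n$ so that $N=e^{\kappa_2/C_2}$ with a constant $\kappa_2>\kappa_0$. In both parts, therefore, $\log(1+N)=O(1/C_2)$.

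Let $y_k$ be the rescaled iterates of the map $\Gamma$ in Lemma 2, and let $T_N$ be the first $k$ with $|y_k|\ge N$. Steps before $T_N$ have length $o(1)$. The step from $y$ uses only points with $|\zeta-y^T\xi|\le3$, and $g_y$ vanishes unless $|\zeta-y^T\xi|\le2$. By Lemma 2, it suffices to bound the probability of $\{T_N=\infty\}$ in (i), and of $\{T_N<\infty\}$ in (ii), on the event that (12) holds for $|y|\le N$.

These events depend only on the points in $\{|d_{v^{(0)}}|\le(r_n+h)^{1/2}\}$, a set of probability $\pi_n\to0$. On this set $(\zeta,u)$ has density $hR(\nu(u)+o(1))$. For every $j\le n$,

$$\frac{P(\mathrm{Bin}(n,\pi_n)=j)}{P(\mathrm{Poi}(n\pi_n)=j)}=\frac{P(\mathrm{Poi}(n-n\pi_n)=n-j)}{P(\mathrm{Poi}(n)=n)}\le K.$$

We may thus replace the sample by a Poisson process of intensity $nP$. We shall use the following standard property. If finitely many sets are inspected, each chosen from the results of earlier inspections, then the process on the uninspected region is conditionally Poisson with its original intensity.

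Apply Lemma 1(b) on each of $O((1+N)^p)$ unit balls. Outside a negligible event, $\sup_{|y|\le N}|G(y)|\le K$. Then (12) becomes

$$y_{k+1}-y_k=\tfrac h2\{a-\Sigma^{-1}G(y_k)+o(1)\},\qquad k<T_N. \tag{6}$$

**Step 2. (Large noise is sparse)** For $|y|\le N$, let $\mathcal G_y$ be a family of functions vanishing outside $\{|\zeta-y^T\xi|\le B\}$, where $B$ is a constant and $\bigcup_y\mathcal G_y$ is simple. Given $t>0$, call $y$ *noisy* if $\sup_{\mathcal G_y}|W(g)|>t$. We claim that there is an integer $m$ such that, for every fixed radius, outside a negligible event,

$$\text{no ball of that radius contains $m$ noisy points at mutual distances at least $m$.} \tag{7}$$

Indeed, such points give a sum $g=\sum_{i=1}^m\pm g_i$ with $W(g)>mt$. By (5), $|Pg_ig_j|/\varepsilon\le K/m$ for $i\ne j$. Hence $\|g\|^2\le2Km$, with $K$ independent of $m$ and of the radius. For one ball, Lemma 1(b) bounds the probability by $\exp\{-(mt^2/(4K)-o(1))/C_2\}$. It is enough to consider $O((1+N)^p)$ slightly larger balls centered at lattice points. Taking $m$ large proves the claim.

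**Step 3. (The iterates advance into fresh data)** Given $\eta>0$, put

$$S_\eta=\{u\in S:|a^T\xi|\ge\eta\},\qquad \sigma(u)=\operatorname{Sign}(a^T\xi),\qquad \Lambda=\{F\}\cup\{\sigma(u)\xi:u\in S_\eta\}.$$

The set $\Lambda$ is compact and $\lambda^Ta>0$ on it. We show that, for constants $c_0,K_0>0$ and outside a negligible event,

$$\lambda^T(y_k-y_j)\ge c_0|y_k-y_j|-K_0\qquad\text{for all }\lambda\in\Lambda,\ j\le k\le T_N. \tag{8}$$

Choose $c_0$ so that $\lambda^Ta>0$ on the closed $2c_0$-neighborhood $\Lambda'$ of $\Lambda$. By (6), there is $t>0$ such that a step from any point with $|G|\le t$ increases $\lambda^Ty$ for all $\lambda\in\Lambda'$. Apply (7) to $\mathcal G_y=\{e^Tg_y:|e|=1\}$. In any ball of the chosen radius, the points with $|G|>t$ are then covered by $m$ balls of radius $m$.

Suppose $y_j,\dots,y_k$ stay in one such ball and $\lambda^Ty_k<\lambda^Ty_j$ for some $\lambda\in\Lambda'$. Every level between these two values is crossed downward by a step from a noisy point. The decrease is therefore at most $K_0=m(2m+2)\max_{\Lambda'}|\lambda|$, which does not depend on the radius. For $\lambda\in\Lambda$, apply this bound to $\lambda-2c_0(y_k-y_j)/|y_k-y_j|$. It gives

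$$\lambda^T(y_k-y_j)\ge2c_0|y_k-y_j|-K_0 .$$

Now take the radius to be $K_0/c_0+1$. Cut an arbitrary stretch of the path into pieces, each ending when it first reaches distance $K_0/c_0$ from its start. Along a complete piece, $\lambda^Ty$ gains at least $c_0$ times the displacement. The last piece loses at most a further $K_0$. Summing proves (8).

Let $T_N'$ be the smaller of $T_N$ and the first $k$ at which (8) fails. Define the region ahead of $y$ by

$$\mathcal F(y)=\{(\zeta,u):u\in S_\eta,\ \sigma(u)(\zeta-y^T\xi)>K_0+3\}.$$

For $k<T_N'$, (8) shows that no part of $\mathcal F(y_k)$ was inspected in computing $y_0,\dots,y_k$.

For a constant $\Delta$, let $k_i$ be the first $k<T_N'$ with $F^Ty_k\ge i\Delta$, and let $k_i=\infty$ if there is none. Call $\bar y_i=y_{k_i}$ a *checkpoint*. There are $O(1+N)$ checkpoints, and $i\Delta\le F^T\bar y_i\le i\Delta+1$. By (8),

$$c_0|y_k-\bar y_i|\le F^T(y_k-\bar y_i)+K_0\qquad(k_i\le k<T_N'). \tag{9}$$

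For $k_{i+1}\le k<T_N'$, (8) also gives $F^T(y_k-\bar y_i)\ge\Delta-1-K_0$. So, given any constant $B_0$, we can choose $\Delta$ such that

$$|y_k-\bar y_i|\ge B_0\quad\text{and}\quad\sigma(u)\xi^T(y_k-\bar y_i)\ge B_0\qquad(u\in S_\eta,\ k_{i+1}\le k<T_N'). \tag{10}$$

**Step 4. (Proof of (i))** Choose $\delta\in(0,\frac12)$ with $(1-2\delta)^2\kappa_0>\limsup C_2\log(1+N)$. By (5), $\|a^Tg_yI(u\notin S_\eta)\|^2\le K\eta$. For small $\eta$, Lemma 1(b) and a union bound give, with probability tending to one,

$$\sup_{|y|\le N}\big|W\big(a^Tg_yI(u\notin S_\eta)\big)\big|\le\delta\alpha .$$

Use this $\eta$ in Step 3, with $B_0=K_0+6$, and put $B=(2\Delta+K_0)/c_0$. Suppose $k_{i+1}\le k<\min(k_{i+2},T_N')$. By (9) and (10), $|y_k-\bar y_i|\le B$ and $g_{y_k}I(u\in S_\eta)=g_{y_k}I_{\mathcal F(\bar y_i)}$.

At time $k_i$, the region $\mathcal F(\bar y_i)$ is uninspected. By (4) and Lemma 1(b), the conditional probability of

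$$\sup_{|y-\bar y_i|\le B}W\big(a^Tg_yI_{\mathcal F(\bar y_i)}\big)>(1-2\delta)\alpha$$

is at most $\exp\{-((1-2\delta)^2\kappa_0-o(1))/C_2\}$. The sum over the $O(1+N)$ checkpoints tends to zero. For $k<\min(k_1,T_N')$ we have $|y_k|\le B$, and $G=o_p(1)$ uniformly on that ball.

Consequently, apart from an event of vanishing probability, $T_N'=T_N$ and $a^TG(y_k)\le(1-\delta)\alpha$ for every $k<T_N$. By (6), each step then increases $F^Ty_k$ by at least $h\delta\alpha/4$. Thus $T_N<\infty$.

**Step 5. (Proof of (ii))** Fix $\kappa_1\in(\kappa_0,\kappa_2)$. Take $\eta,\phi,V,\mathcal E,\tilde y$ from Lemma 3, and use this $\eta$ in Step 3. Since $\tilde y(t)/t\to a$, we can choose $t_0$ so that $y^\circ=-\tilde y(-t_0)$ satisfies $\sigma(u)\xi^Ty^\circ>K_0+5$ on $S_\eta$. For every $\bar y$, the function

$$\phi_{\bar y}(\zeta,u)=\phi\big(\zeta-(\bar y+y^\circ)^T\xi,\,u\big)$$

is then supported in $\mathcal F(\bar y)$.

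There are constants $\eta'>0$ and $B\ge|y^\circ|$ with the following trapping property for small $h$. If a sequence starts at $\bar y$ and satisfies

$$y_{k+1}-y_k=\tfrac h2\{V(y_k-\bar y-y^\circ)+e_k\},\qquad|e_k|\le\eta', \tag{11}$$

whenever $|y_k-\bar y|\le B$, then it never leaves that ball. Indeed, $V$ is bounded and Lipschitz. By Gronwall's inequality, $y_k-\bar y-y^\circ$ follows $\tilde y$ over $[-t_0,0]$ into the interior of $\mathcal E$. The strict inward condition on $\partial\mathcal E$ keeps it there.

Call a checkpoint $\bar y$ *quiet* if

$$\sup_{|y-\bar y|\le B}\big|\Sigma^{-1}W(g_yI_{\mathcal F(\bar y)^c})\big|\le\eta'/3,$$

and a *trap* if

$$\sup_{|y-\bar y|\le B}\big|a-\Sigma^{-1}W(g_yI_{\mathcal F(\bar y)})-V(y-\bar y-y^\circ)\big|\le\eta'/3 .$$

By (6) and (11), a quiet trap with $|\bar y|\le N/2$ forces $T_N=\infty$.

Both properties depend only on the slab $\{|\zeta-\bar y^T\xi|\le B'\}$, where $B'=B\max_S|\xi|+2$. Apply (7) with "noisy" meaning "not quiet", obtaining an integer $m$. Choose $\Delta$ so that (10) holds with $B_0=\max(m,B')$. By (9) and (10), any $m$ consecutive checkpoints lie in a ball of fixed radius and are at mutual distances at least $m$. Outside a negligible event, one of them is therefore quiet.

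If $T_N'=T_N<\infty$, then (8) shows that the checkpoints with $i\le c_0N/(3\Delta)$ exist and satisfy $|\bar y_i|\le N/2$. Hence, for a constant $c_1>0$, the first $\lfloor c_1N\rfloor$ quiet checkpoints exist and none is a trap. We show that this event is negligible.

At each checkpoint $\bar y$, first inspect the part of its slab outside $\mathcal F(\bar y)$, which decides quietness. Then inspect the rest of the slab. By (10), $\mathcal F(\bar y)$ misses the slabs of all earlier checkpoints, so this second part is conditionally Poisson.

Multiply its intensity by $1+h\phi_{\bar y}$, and call the resulting law $\tilde P$. Under $\tilde P$, the mean of $W(g_yI_{\mathcal F(\bar y)})$ is

$$\varepsilon^{-2}hP(g_y\phi_{\bar y})=\Sigma\{a-V(y-\bar y-y^\circ)\}+o(1).$$

Its fluctuations are uniformly $o_p(1)$ by Lemma 1(b). Thus $\tilde P(\text{trap})\to1$, uniformly in $\bar y$. Since $nh^3R=\omega/C_2$, the Kullback–Leibler divergence of $\tilde P$ from the original law is

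$$\mathrm{KL}=nP\{(1+h\phi_{\bar y})\log(1+h\phi_{\bar y})-h\phi_{\bar y}\}=\frac{\mathcal I(\phi)+o(1)}{C_2}.$$

The entropy inequality $P(E)\ge\exp\{-(\mathrm{KL}+\log2)/\tilde P(E)\}$ shows that each quiet checkpoint is a trap with conditional probability at least $e^{-\kappa_1/C_2}$. The event in question therefore has probability at most

$$\exp\{-\lfloor c_1e^{\kappa_2/C_2}\rfloor e^{-\kappa_1/C_2}\},$$

which is negligible. ∎

**Lemma 1** *Let $\mathcal G$ be a simple class.*

*(a) If $\delta\ge n^{-1}\log n$ and $P(g\ne0)\le\delta$ for all $g\in\mathcal G$, then $\sup_{\mathcal G}|(P_n-P)g|\le K(\delta\log n/n)^{1/2}$ with probability at least $1-n^{-M}$.*

*(b) Let $C_2\to0$. Suppose all members vanish outside one set of probability $O(\varepsilon)$ and satisfy $\|g\|^2\le\varsigma^2+o(1)$. For fixed $t,\varsigma>0$,*

$$P\big(\sup_{\mathcal G}|W(g)|>t\big)\le\exp\Big\{-\frac{t^2/(2\varsigma^2)-o(1)}{C_2}\Big\}.$$

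*This also holds for a Poisson process of intensity $nP$. For any Poisson intensity at most $2nP$, $E\sup_{\mathcal G}|W(g)-EW(g)|=O(C_2^{1/2})$.*

**Proof:** Let $Z=n\sup|(P_n-P)g|$ and suppose $|g-Pg|\le B$. By Bousquet (2002), with probability at least $1-e^{-x}$,

$$Z\le EZ+\{2x(n\sup Pg^2+2B\,EZ)\}^{1/2}+Bx/3 .$$

In (a), the VC moment bound of Giné and Guillou (2001, Proposition 2.1) gives $EZ\le K(n\delta\log n)^{1/2}$. Take $x=M\log n$.

In (b), the bound $EZ\le Kn^{1/2}\|\text{envelope}\|_{L_2(P)}$ for VC classes (van der Vaart and Wellner, 1996, Theorem 2.14.1) gives $EZ\le K(n\varepsilon)^{1/2}$. Take $x=x_0/C_2$ and divide by $n\varepsilon^2$. Since $n\varepsilon^3=1/C_2$, the right side is at most $(2x_0)^{1/2}\varsigma+o(1)$, which proves the claim.

For a Poisson process of intensity $\Pi$, draw $m$ independent points from $\Pi/m$, placing the remaining mass at a dummy point where all functions vanish. The same bounds hold uniformly in $m$, and the process converges in total variation as $m\to\infty$. ∎

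**Lemma 2** *Under Assumptions A and B, let $\mathcal K\subset\mathcal V$ be compact. There is a map $\Gamma$ on $\mathcal K$ such that $\Gamma(v)$ uses only unlabeled points with $|d_v|\le2h_v$ and always satisfies $|\Gamma(v)-v|\le K\varepsilon^{3/2}$. With probability $1-O(n^{-M})$, uniformly in $v\in\mathcal K$, one iteration from boundary $v$ returns $(1+o(1))d_{\Gamma(v)}/h_v$, and*

$$\Gamma(v)-v=\tfrac12h_v^2\,(\Sigma(v)+o(1))^{-1}\{F(v)-G(v)+o(1)\}. \tag{12}$$

**Proof:** Here all coefficients are evaluated at $v$. Write $f=td_v/\varepsilon-\beta^T\xi$, which has boundary $v+\varepsilon\beta/t$ when $t>0$. Multiplied by $\varepsilon^2$, the convex cost of the iteration is

$$Q(t,\beta)=\tfrac12(t^2+|tv_-+\varepsilon\beta_-|^2)+\varepsilon^{-1}P_n\ell+\varepsilon^2C_1\sum_i(1-Y_if(x_i))_+ .$$

Let $\mathcal B$ be the closed ball of radius $\varepsilon^{1/2}$ about $(1/\mu,0)$. Define $\Gamma(v)$ as the boundary of the minimizer of $Q$ over $\mathcal B$, with the midpoint convention. On $\mathcal B$, $\ell$ vanishes where $|d_v|>2h_v$. This gives the first two assertions.

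Put $\psi=\operatorname{Sign}(d_v)-\operatorname{Sign}(f)I(|f|>1)$. On $\mathcal B$, a subgradient of $Q$ is

$$(t\omega,0)+\varepsilon^{-1}P_n\{\psi\cdot(-d_v/\varepsilon,\xi)\}+O(\varepsilon).$$

By Lemma 1(a), replacing $P_n$ by $P$ changes this by $O(\{\log n/(n\varepsilon)\}^{1/2})$. This is $o(\varepsilon^{1/2})$ because $\varepsilon\ge n^{-1/3}/K$. Replacing $q(z,u)$ by $q(v^T\xi,u)$ changes it by a further $O(\varepsilon)$. Direct integration of (2) gives $\int\ell\,dz=(\varepsilon/t)\{1+(\beta^T\xi)^2\}$. Hence the subgradient equals $\nabla Q_0+o(\varepsilon^{1/2})$, where

$$Q_0(t,\beta)=\tfrac12t^2\omega+R(1+\beta^T\Sigma\beta)/t .$$

The function $Q_0$ has a nondegenerate minimum at $(1/\mu,0)$. So the subgradient points strictly outward on $\partial\mathcal B$, and convexity places all minimizers of $Q$ in $\mathcal B$.

At the minimizer, almost surely at most $2p$ unlabeled points have $|f|=1$. Stationarity in $\beta$, with $\varepsilon^2/\mu=h_v^2R/\omega$, gives

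$$h_v^2R\,\frac{\nabla\omega}{2\omega}+P_n(\psi\xi)=o(\varepsilon^2). \tag{13}$$

Since $\psi=\{\operatorname{Sign}(d_v)-\operatorname{Sign}(f)\}+\chi(f)$, integration in $z$ gives

$$P(\psi\xi)=2R(\Sigma+o(1))(\Gamma(v)-v)+h_v^2\nabla R+o(\varepsilon^2).$$

Finally, $\psi$ differs from $\chi(d_v/h_v)$ only on a set of probability $O(\varepsilon^{3/2})$, and $(\varepsilon^{3/2}\log n/n)^{1/2}=o(\varepsilon^2)$. Lemma 1(a) therefore gives $(P_n-P)(\psi\xi)=h_v^2R\,G(v)+o(\varepsilon^2)$. Substitution in (13) proves (12). ∎

**Lemma 3** *Evaluate all coefficients at $v_0$, and let $\kappa_1>\kappa_0>0$. There are $\eta>0$ and a bounded function $\phi$, supported in $[-2,2]\times S_\eta$, with*

$$\mathcal I(\phi)=\frac\omega2\iint\phi^2\nu\,d\zeta\,du<\kappa_1,$$

*for which the bounded Lipschitz field*

$$V(y)=a-\Sigma^{-1}\iint\xi\,\chi(\zeta-y^T\xi)\,\phi(\zeta,u)\,\nu(u)\,d\zeta\,du$$

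*has two properties. First, $y^T\Sigma V(y)<0$ on the boundary of some ellipsoid $\mathcal E=\{y^T\Sigma y\le\rho^2\}$. Second, some solution $\tilde y$ of $\dot y=V(y)$ on $(-\infty,0]$ has $\tilde y(0)$ in the interior of $\mathcal E$ and $\tilde y(t)/t\to a$ as $t\to-\infty$.*

**Proof:** Let $\varrho$ be a smooth even probability density with small support, and put $\tilde\chi=2\,\chi*\varrho*\varrho/\|\chi*\varrho\|_2^2$. The function

$$r(t)=\tfrac12\int\chi(\zeta-t)\tilde\chi(\zeta)\,d\zeta$$

is the normalized autocorrelation of $\chi*\varrho$. It is smooth, even and compactly supported, with $r(0)=1$ and $r<1$ elsewhere.

Let $\phi_0=\frac12(a^T\xi)\tilde\chi(\zeta)$. As the support of $\varrho$ shrinks, $\|\tilde\chi\|_2^2\to2$, so $\mathcal I(\phi_0)\to\omega\alpha/4=\kappa_0$. Fix $\varrho$ with $\mathcal I(\phi_0)<\kappa_1$.

Next take $\phi_1=\phi_0+\frac\delta2\zeta^2I(|\zeta|\le2)$ with $\delta>0$. Its field $V_1$ satisfies

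$$\Sigma V_1(y)=\int\xi\big[(a^T\xi)\{1-r(y^T\xi)\}-\delta\,r_1(y^T\xi)\big]\nu\,du,$$

where $r_1(t)=\frac12\int_{-2}^2\chi(\zeta-t)\zeta^2d\zeta$ is bounded and equals $t$ for $|t|\le1$. For $|y|\le\rho_0=1/\max_S|\xi|$, using $F=\Sigma a$, we obtain

$$V_1(y)=-\delta y+O(|y|^2),\qquad F^TV_1(y)\ge-\delta F^Ty .$$

For $|y|\ge\rho_0$, the integral $\int(a^T\xi)^2\{1-r(y^T\xi)\}\nu\,du$ is continuous and positive, and it tends to $\alpha$ at infinity by (5). So we can fix $\delta$ small enough that $F^TV_1$ is bounded below by a positive constant there, and $\mathcal I(\phi_1)<\kappa_1$.

The first property holds for $V_1$ when $\rho$ is small. Choose $y^*$ in the interior of $\mathcal E$ with $F^Ty^*<0$. The two lower bounds above show that $F^TV_1$ is bounded below by a positive constant on the half-space $\{F^Ty\le F^Ty^*\}$.

Now set $\phi=\phi_1I(u\in S_\eta)$. By (5), $V=V_1+O(\eta)$ uniformly, so both conclusions persist for small $\eta$. The solution run backward from $y^*$ stays in the half-space, and $F^T\tilde y(t)\to-\infty$. Since $V(y)\to a$ as $|y|\to\infty$, again by (5), we obtain $\tilde y(t)/t\to a$. ∎

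## Appendix B: Proofs of Theorems 2 and 3 and Corollary 2

We first establish a barrier property. By Lemma 1(a), uniformly on compact subsets of $(0,\infty)\times\mathcal V$,

$$\varepsilon^2s(td_v/\varepsilon)=\tfrac12t^2\omega(v)+R(v)/t+o_p(1).$$

The main term is minimized at $t=1/\mu(v)$. Large $t$ is excluded by the quadratic penalty. Small $t$ is excluded because $U(td_v/\varepsilon)$ is nonincreasing in $t$. Thus, uniformly on compact subsets of $\mathcal V$,

$$\varepsilon^2\inf_{t\ge0}s(td_v)=\tfrac32A(v)^{2/3}+o_p(1). \tag{14}$$

Let $O'$ be bounded and open with $\partial O'\subset\mathcal V$. Let $\mathcal K\subset O'\cap\mathcal V$ be compact with $\max_{\mathcal K}A<\min_{\partial O'}A$. Then, with probability tending to one,

$$\text{once an iterate lies in $\mathcal K$, all later iterates lie in $O'$.} \tag{15}$$

Indeed, by Lemma 2 the next iterate belongs to the open cone $\{td_v:t>0,\ v\in O'\}$. By the two displays above, it costs less than every function on the boundary of that cone. By (3), the polygonal path through the later iterates cannot meet that boundary.

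**Proof of Theorem 2.** In both parts $C_2\to0$. A compact set $\mathcal K\subset\mathcal V$ is covered by

$$O(\varepsilon^{-p})=\exp\{(\tfrac p3C_2\log n+o(1))/C_2\}$$

balls of radius $\varepsilon$, and Lemma 1(b) applies on each.

In (i), this gives $\sup_{\mathcal K}|G|=o_p(1)$ on a compact neighborhood of the solution. Then (12) is an Euler scheme with step $\varepsilon^2$ and error $o_p(\varepsilon^2)$ per step, uniformly. The field is locally Lipschitz by Assumption A, so Gronwall's inequality proves the claim.

In (ii), let $O'$ be a small open ball about $v^*$ with closure in $O\setminus\{v_0\}$. Choose $A(v^*)<A_1<A_2<\min_{\bar O\setminus O'}A$, and put

$$\mathcal K=\{v\in\bar O:A_1\le A(v)\le A(v_0)\}.$$

This is a compact subset of $O\setminus\{v^*\}$. By (4), the function $a(v)^Tg_v/\{a(v)^TF(v)\}$ has squared norm $1/(2\kappa(v))+o(1)$. Choose $\delta\in(0,1)$ with $3(1-\delta)^2\min_{\mathcal K}\kappa>p\limsup C_2\log n$. The union bound shows that, with probability tending to one, $G$ is bounded and $a^TG\le(1-\delta)a^TF$ throughout $\mathcal K$.

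By (12), every step from $\mathcal K$ then has length $O(\varepsilon^2)$ and lowers $\log A$ by at least $\varepsilon^2/K$. The iterates must therefore reach $\{v\in\bar O:A_1\le A(v)\le A_2\}\subset O'$. By (15) they remain in $O'$. Since $O'$ is arbitrarily small, DCA finds $v^*$. ∎

**Proof of Theorem 3.** For (i), take a compact neighborhood $\mathcal K'$ of $\mathcal K$ inside $\{0<3\kappa<c\}$, and choose $\gamma>0$ with $c(\frac13-\gamma)>\max_{\mathcal K'}\kappa$. Apply Theorem 1(ii) along convergent sequences of initial values. It follows that $P(D\ge n^{-\gamma}/2)$ decays faster than every power of $n$, uniformly over nonrandom initial values in $\mathcal K'$. Put $\eta=n^{-p-2}$. With probability tending to one, $D<n^{-\gamma}/2$ for all initial values in $\mathcal K'\cap\eta^4\mathbb Z^p$.

An iteration depends on its starting boundary only through the signs of the unlabeled points. So it suffices to show that each $v\in\mathcal K$ gives the same signs as a grid point within distance $O(\eta^2)$.

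Let $\Omega$ be the union of the hyperplanes with boundaries in $\mathcal K'$, restricted to $u\in S$. This set is bounded and $q$ is bounded on it. As in (5), the probability that $X\in\Omega$ and $(z,\xi)$ lies within $\eta$ of a given proper linear subspace is $O(\eta)$. The same holds for $\xi$. By a union bound, with probability tending to one, the following holds for the sample points in $\Omega$: any $p+1$ of the vectors $(z,\xi)$, and any $p$ or fewer of the vectors $\xi$, form a matrix with least singular value at least $\eta(p+1)^{-1/2}$.

For $v\in\mathcal K$, the first bound implies that at most $p$ sample points have $|d_v|<\eta/(p+1)$. The second lets us move $v$ by $O(\eta^2)$ so that each of these points lies a further $\eta^3$ on its own side. All other signs are unchanged. Rounding to the grid now preserves every sign, which proves (i).

For (ii), fix $m$ and consider the points $v_0+3ih_{v_0}$, $|i|\le m$. The corresponding functions $g_v$ have disjoint supports. By the central limit theorem, the values of $G$ there converge to independent centered normal variables of variance $2\lim C_2$. With limiting probability tending to one as $m\to\infty$, some $i>0$ has $G>F+1$ and some $i<0$ has $G<F-1$.

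By Lemma 1(a), $G$ changes by $o_p(1)$ over distances $O(\varepsilon^{3/2})$, and this bounds the step length. By (12), a step starting that close to either point is directed toward $v_0$. Neither point can be crossed, so $D\le3mh_{v_0}$. ∎

**Proof of Corollary 2.** Sufficiency is Theorem 2(ii). For necessity, pass to a subsequence with $C_2\log n\to c\in(0,\infty]$. If $c=\infty$, Corollary 1 keeps the iterates near $v_0\ne v^*$.

If $c<\infty$, note that $\kappa(v^*)=0$. Some closed annulus $\mathcal K\subset O$ about $v^*$ therefore separates $v^*$ from $v_0$ and satisfies $0<3\kappa<c$. By (15) the iterates stay in $O$. Since $\bar O\subset\mathcal V$, Lemma 2 shows that their steps are $o(1)$. To approach $v^*$ they must land in $\mathcal K$, and by Theorem 3(i) they then move at most $n^{-\gamma}$. Hence DCA does not find $v^*$. ∎

## References

[1] An, L., and Tao, P. (1997). Solving a class of linearly constrained indefinite quadratic problems by D.C. algorithms. *J. Global Optimization*, **11**, 253–285.

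[2] Arias-Castro, E., Mason, D., and Pelletier, B. (2016). On the estimation of the gradient lines of a density and the consistency of the mean-shift algorithm. *J. Mach. Learn. Res.*, **17**.

[3] Ben-David, S., Lu, T., Pál, D., and Sotáková, M. (2009). Learning low-density separators. *AISTATS 2009*.

[4] Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris*, **334**, 495–500.

[5] Chapelle, O., and Zien, A. (2005). Semi-supervised classification by low density separation. *AISTATS 2005*, 57–64.

[6] Collobert, R., Sinz, F., Weston, J., and Bottou, L. (2006). Large scale transductive SVMs. *J. Mach. Learn. Res.*, **7**, 1687–1712.

[7] Frei, S., Zou, D., Chen, Z., and Gu, Q. (2022). Self-training converts weak learners to strong learners in mixture models. *AISTATS 2022*.

[8] Giné, E., and Guillou, A. (2001). On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. *Ann. Inst. H. Poincaré Probab. Statist.*, **37**, 503–522.

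[9] Joachims, T. (1999). Transductive inference for text classification using support vector machines. *ICML 1999*.

[10] Kumar, A., Ma, T., and Liang, P. (2020). Understanding self-training for gradual domain adaptation. *ICML 2020*.

[11] Laux, T., and Lelmi, J. (2022). Large data limit of the MBO scheme for data clustering: convergence of the dynamics. arXiv:2209.05837.

[12] Le Doussal, P., and Wiese, K. J. (2009). Driven particle in a random landscape: disorder correlator, avalanche distribution, and extreme value statistics of records. *Phys. Rev. E*, **79**, 051105.

[13] Oymak, S., and Gulcu, T. C. (2020). Statistical and algorithmic insights for semi-supervised learning with self-training. arXiv:2006.11006.

[14] Pavlidis, N. G., Hofmeyr, D. P., and Tasoulis, S. K. (2016). Minimum density hyperplanes. *J. Mach. Learn. Res.*, **17**.

[15] Silverman, B. W. (1978). Weak and strong uniform consistency of the kernel estimate of a density and its derivatives. *Ann. Statist.*, **6**, 177–184.

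[16] Sznitman, A.-S., and Zerner, M. (1999). A law of large numbers for random walks in random environment. *Ann. Probab.*, **27**, 1851–1869.

[17] van der Vaart, A. W., and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

[18] van Gennip, Y., Guillen, N., Osting, B., and Bertozzi, A. L. (2014). Mean curvature, threshold dynamics, and phase field theory on finite graphs. *Milan J. Math.*, **82**, 3–65.

[19] Vapnik, V. (1998). *Statistical Learning Theory*. Wiley, New York.

[20] Wang, J., Shen, X., and Pan, W. (2007). On transductive support vector machines. *Contemporary Mathematics*, **443**, 7–19.
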